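# GLOBAL DYNAMICS OF ADJOINT SAMPLING: INSTABILITY BEYOND GAUSSIANS AND THE TIME SCALE OF MULTIMODAL ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exact Adjoint Sampling iteration is known to be unstable when the target is a narrow Gaussian and the current law is Gaussian. On separated mixtures, a single update is known to move exponentially little mass between modes. We strengthen both findings through an exact formula for the nonlinear update with non-Gaussian target and current laws. Consider a one-dimensional target $e^{-V}$ and an initial law whose ratio to the target is monotone. If $V''\ge1$, the mean error alternates in sign at every iteration. If also the target variance is below $0.2032\ldots$, the iteration fails to converge to the target from every such initial law other than the target itself. If $V''\ge\kappa>2$, the uniform log-density error grows at least as fast as $(\kappa-1)^k$ for all $k$. Both thresholds are sharp. If $V''\le1$, the iterates instead move monotonically toward the target. For two Gaussian modes at least as wide as the reference law, with separation parameter $\varepsilon$, we prove that discovering a missing mode or correcting its weight takes $\exp\{(1+o(1))/(2\varepsilon^2)\}$ iterations.

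## 1 INTRODUCTION

Drawing samples from a density known only up to normalization is a basic problem in statistics and computational physics. Diffusion samplers address it by learning a drift that carries Brownian motion to the target. Adjoint Sampling (AS; Havens et al., 2025), which builds on Adjoint Matching (Domingo-Enrich et al., 2025), learns this drift by repeated regression on its own samples. The target is a fixed point of the resulting iteration.

Anonymous (2026) showed that this fixed point need not attract. Their Theorem 3.3 solves the update for a Gaussian target and a Gaussian current law. When both have variance $\sigma^2$, the mean error is multiplied by $-\rho(\sigma^2)$, where

$$\rho(s):=\int_0^1\frac{t(1-s)}{1-t+ts}\,dt=\frac{\log(1/s)}{1-s}-1.$$

The error therefore grows when $\sigma^2<\sigma_c^2\approx0.2032$, the root of $\rho=1$. For two separated modes, they estimate the effect of one update and infer a discovery time of order $\varepsilon^{-1}e^{1/(2\varepsilon^2)}$. They note that this estimate is not a theorem about repeated updates. **Extending either result requires control of a nonlinear iteration that leaves every familiar parametric family.**

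**Contributions.** We obtain this control from an order structure of the update.

- **An exact update without Gaussian assumptions.** The ratio of the next density to the target is a Brownian-bridge expectation with an explicit potential. Depending on the curvature of the target, AS reverses or preserves the monotonicity of this ratio.
- **Instability for strongly log-concave targets.** Sign alternation, the growth rate $\rho$, and the threshold $\sigma_c^2$ extend to non-Gaussian targets and initial laws. Nonconvergence holds for initial errors of any size. In the uniform log-density error, instability already occurs for Gaussian variances below $1/2$, and this threshold is exact in every dimension.
- **Matching bounds for multimodal adaptation.** For components at least as wide as the reference law, we prove upper and lower bounds with the same exponent on the number of iterations needed for mode discovery and weight correction.

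**Related work.** The closest work is Anonymous (2026), whose evidence for non-Gaussian instability is numerical. Blessing et al. (2026) stabilize the iteration by damping, and Domingo-Enrich & Han (2026) relate Adjoint Matching to successive approximations. Li et al. (2026) derive an exact density update and convergence guarantees for Newton Matching, a different iteration that uses the current density. He et al. (2026) give contraction conditions for a fixed-point sampler on discrete spaces. The insensitivity of scores to mixture weights was described by Wenliang & Kanagawa (2021).

Several of our tools are classical. The bridge representation of a one-dimensional transition density appears in Rogers (1985). The derivative of its potential is, up to sign, the reciprocal characteristic of Krener (1988) and Clark (1991), which Conforti (2016) uses for quantitative estimates on bridges. We also use Föllmer's drift (see Lehec, 2013), the Stein-kernel covariance identity (see Saumard, 2018), and a Perron–Frobenius argument. Our starting observation is that the reciprocal characteristic of the AS drift is a product of two factors whose signs can be tracked through all iterations.

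## 2 BACKGROUND: THE EXACT ADJOINT SAMPLING ITERATION

The reference process is standard Brownian motion on $[0,1]$ started at zero. Other noise schedules reduce to this case by rescaling time and space. Except in Prop. 3.4, the state space is $\mathbb R$.

Let $\mathcal G$ be the set of continuous probability densities satisfying $C^{-1}e^{-Cy^2}\le p(y)\le Ce^{-y^2/C}$ for some $C$. Throughout, the target $p_\star\propto e^{-V}$ belongs to $\mathcal G$, and $V\in C^2$ has bounded second derivative. Its mean is $\mu$ and its variance is $\sigma_\star^2$. The regression label is $b(y):=y-V'(y)$.

Given a current law $p$, the reciprocal process draws $Y\sim p$ and follows a Brownian bridge to $Y$. At time $t$ it has conditional density $n_t(x|y):=\mathcal N(x;ty,t(1-t))$ and marginal density $\bar p_t(x)$. Expectation over $Y$ given the state $x$ at time $t$ is

$$\langle f\rangle:=\frac{\int f(y)p(y)e^{\theta y-\tau y^2/2}\,dy}{\int p(y)e^{\theta y-\tau y^2/2}\,dy},\qquad \theta:=\frac{x}{1-t},\quad \tau:=\frac t{1-t}.\tag{1}$$

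We call this conditional law the posterior. A subscript $\star$ refers to the case $p=p_\star$. The reciprocal process is a diffusion with Föllmer drift $u^{\rm rec}=(\langle Y\rangle-x)/(1-t)$.

The exact AS update $Tp$ is the law of $X_1$, where

$$dX_t=u(X_t,t)\,dt+dB_t,\qquad X_0=0,\qquad u(x,t):=\langle b\rangle.\tag{2}$$

We write $p_k=T^kp_0$, with mean $m_k$ and ratio $h_k=p_k/p_\star$. The uniform log-density error of $p=hp_\star$ is

$$\Omega(p):=\operatorname{ess\,sup}\log h-\operatorname{ess\,inf}\log h.$$

We call $p$ **ordered** if $p\in\mathcal G$ and $h$ is monotone. Examples are exponential tilts of the target, translates of a log-concave target, and reweightings of a two-component Gaussian mixture with a common variance. Thus mean errors, missing modes and incorrect weights all give ordered laws.

## 3 THEORETICAL ANALYSIS

We first derive the update for general laws. Thm. 3.1 and Cor. 3.2 are proved in Appendix A. Define

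$$\zeta(x,t):=u^{\rm rec}-u=\langle V'(Y)+\tau Y\rangle-\theta,\qquad \Psi(x,t):=\int_0^x(\zeta\,\partial_xu)(x',t)\,dx'.\tag{3}$$

For smooth $p$, integration by parts identifies $\zeta$ with the posterior mean of the score error $(\log h)'$.

**Theorem 3.1 (Exact update).** *Let $p\in\mathcal G$ and let $\beta$ be a standard Brownian bridge. There is a constant $Z\in(0,\infty)$ such that, for almost every $y$,*

$$\frac{Tp(y)}{p_\star(y)}=\frac1Z\,\mathbb E\exp\left(\int_0^1\Psi(ty+\beta_t,t)\,dt\right).\tag{4}$$

For $p_\star=\mathcal N(\mu,\sigma^2)$ and $p=\mathcal N(m,\sigma^2)$, we have $\zeta=(m-\mu)/\sigma^2$ and $\partial_xu=-(1-\sigma^2)/(1-t+t\sigma^2)$. Eq. 4 then returns the known multiplier $-\rho(\sigma^2)$.

**Corollary 3.2 (Order reversal and preservation).** *Let $p$ be ordered. If $V''\ge1$, then $Tp$ is ordered in the opposite direction. If $V''\le1$, then $Tp$ is ordered in the same direction. In both cases $Tp/p_\star$ is strictly monotone unless $p=p_\star$ or $V''\equiv1$.*

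We use order reversal **to prove instability without Gaussian assumptions**. The proofs of the next two results are in Appendix B.

**Theorem 3.3 (Instability for strongly log-concave targets).** *Suppose that $1\le\kappa\le V''\le K$ and $V''\not\equiv1$. Let $p_0\ne p_\star$ be ordered.*

*(a) The error $m_k-\mu$ is never zero and changes sign at every iteration.*

*(b) If $\Omega(p_0)<\infty$, then for every $k$,*

$$(\kappa-1)^k\,\Omega(p_0)\le\Omega(p_k)\le(K-1)^k\,\Omega(p_0).\tag{5}$$

*(c) Suppose that $\sigma_\star^2<\sigma_c^2$, and fix $1<\lambda<\rho(\sigma_\star^2)$. There are $c,R,\delta>0$, depending only on $p_\star$ and $\lambda$, such that*

$$|m_k-\mu|\ge c\,\lambda^k\,|h_0(R)-h_0(-R)|\tag{6}$$

*whenever $|m_j-\mu|\le\delta$ for all $j<k$. Moreover, $|m_k-\mu|>\delta$ for infinitely many $k$, and $p_k$ does not converge weakly to $p_\star$.*

For a small translate or tilt, the last factor in Eq. 6 is comparable to $|m_0-\mu|$. An arbitrarily small mean error is therefore amplified geometrically to a fixed size, and the error exceeds that size infinitely often. Gaussian translates show that neither $\sigma_c^2$ nor $\rho(\sigma_\star^2)$ can be increased.

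Part (b) gives unbounded geometric growth as soon as $\kappa>2$, including from arbitrarily small perturbations such as $p_0\propto p_\star e^{\alpha\tanh y}$. For Gaussian targets this covers $\sigma_c^2<\sigma^2<1/2$, where mean shifts decay. The next result shows that $1/2$ is the exact threshold. It needs no ordering assumption.

**Proposition 3.4 (Gaussian targets in any dimension).** *Let $p_\star=\mathcal N(\mu,\sigma^2I_d)$. Every density $p$ on $\mathbb R^d$ with $\Omega(p)<\infty$ satisfies*

$$\Omega(Tp)\le|\sigma^{-2}-1|\,\Omega(p).$$

*We have $\Omega(p_k)\to0$ for all such initial laws if and only if $\sigma^2>1/2$.*

We next use order preservation **to determine how many iterations multimodal adaptation takes**. Let

$$S(y):=\frac1{p_\star(y)}\int_y^\infty(z-\mu)p_\star(z)\,dz$$

be the Stein kernel of the target, and let $W_1$ be the Wasserstein distance of order one. The remaining results are proved in Appendix C.

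**Theorem 3.5 (Monotone approach to the target).** *Suppose that $V''\le1$ and $p_0$ is ordered. The sequence $p_k$ is stochastically monotone, and*

$$W_1(p_k,p_\star)\le\left(1-\frac1{\sup S}\right)^kW_1(p_0,p_\star).$$

Now consider

$$p_\star=\varpi\,\mathcal N(-\nu,\sigma^2)+(1-\varpi)\,\mathcal N(\nu,\sigma^2),\qquad p_0=w\,\mathcal N(-\nu,\sigma^2)+(1-w)\,\mathcal N(\nu,\sigma^2).\tag{7}$$

Fix $\sigma\ge1$, $\varpi\in(0,1)$ and $w\in[0,1]\setminus\{\varpi\}$, and let $\varepsilon:=\sigma/\nu\downarrow0$. The values $w=0$ and $w=1$ describe a missing mode. Write $P_k:=\int_{-\infty}^0p_k$ for the left-basin probability.

**Theorem 3.6 (Bounds at every iteration).** *Fix $\gamma\in(0,1)$. There is a constant $C$ such that, for all sufficiently small $\varepsilon$ and all $k\ge0$,*

$$|P_k-w|\le C\varepsilon+Ck\,e^{-(1-\gamma)/(2\varepsilon^2)},\tag{8}$$

$$W_1(p_k,p_\star)\le2\nu\exp\left(-\frac{k}{\sigma^2+4\nu^2e^{1/(2\varepsilon^2)}}\right).\tag{9}$$

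**Corollary 3.7 (Sharp adaptation exponent).** *Let $k_\varepsilon$ be the first $k$ with $|P_k-\varpi|\le|w-\varpi|/2$. Then $\varepsilon^2\log k_\varepsilon\to1/2$.*

Eq. 8 does not follow by summing a one-step estimate at an exact mixture. After one update the law is no longer such a mixture, and an exponentially small defect that grew geometrically would reach order one in $O(\varepsilon^{-2})$ iterations. The proof rules this out by showing that the error within the modes contracts.

## 4 DISCUSSION

For ordered laws, the curvature of the target relative to the reference determines the direction of the AS update. When $V''\ge1$ the update overshoots, and a small target variance prevents convergence. When $V''\le1$ it never overshoots, but separated modes equilibrate only after exponentially many iterations. If the target and the initial law factorize over orthogonal subspaces, so do Eqs. 1 and 2. The results therefore apply to any one-dimensional factor of a higher-dimensional problem.

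The analysis has limits. Thm. 3.3(c) does not assert that the mean error is unbounded for non-Gaussian laws. The error $\Omega$ is sensitive to tails, so its growth alone does not exclude weak convergence. Cor. 3.7 determines the exponent but not the prefactor, and it does not cover $\sigma<1$, where the label is not monotone. All statements concern the exact iteration without damping or replay.

## REFERENCES

Anonymous. Failure modes of Adjoint Sampling: Instability and slow multimodal adaptation. Submitted to ICLR 2027, 2026.

D. Blessing, L. Richter, J. Berner, E. Malitskiy, and G. Neumann. Bridge matching sampler: Scalable sampling via generalized fixed-point diffusion matching. arXiv:2603.00530, 2026.

J. M. C. Clark. A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*, 1991.

G. Conforti. Fluctuations of bridges, reciprocal characteristics, and concentration of measure. arXiv:1602.07231, 2016.

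C. Domingo-Enrich, M. Drozdzal, B. Karrer, and R. T. Q. Chen. Adjoint matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. arXiv:2409.08861, 2025.

C. Domingo-Enrich and J. Han. Adjoint matching through the lens of the stochastic maximum principle in optimal control. arXiv:2604.08580, 2026.

A. Havens et al. Adjoint sampling: Highly scalable diffusion samplers via adjoint matching. In *ICML*, 2025.

J. He, D. Blessing, M. Cheng, Y. Du, and C. Domingo-Enrich. Fixed-point neural samplers on discrete spaces. arXiv:2610.01739, 2026.

I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, second edition, 1991.

A. J. Krener. Reciprocal diffusions and stochastic differential equations of second order. *Stochastics*, 1988.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

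Z. Li, Y. Wang, P. Giaretta, and N. Azizan. Newton matching for generative modeling: A unified framework for fine-tuning and sampling. arXiv:2609.05727, 2026.

L. C. G. Rogers. Smooth transition densities for one-dimensional diffusions. *Bull. London Math. Soc.*, 1985.

A. Saumard. Weighted Poincaré inequalities, concentration inequalities and tail bounds related to the Stein kernels in dimension one. arXiv:1804.03926, 2018.

L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2021.

## A THE EXACT UPDATE FOR GENERAL LAWS

We repeatedly use the entropy inequality

$$\mathbb E_Qf\le{\rm KL}(Q\|P)+\log\mathbb E_Pe^f.\tag{10}$$

Constants in this appendix may depend on $p$ and $p_\star$.

### A.1 Bounds on the Control

We claim that

$$\langle(Y-x)^2\rangle\le C(1-t)(1+x^2).\tag{11}$$

Let $Q$ be the posterior. For $t\ge1/2$, we have $dQ\propto p\,dP$ with $P=\mathcal N(x/t,1/\tau)$. Jensen's inequality and the lower bound on $p$ give

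$${\rm KL}(Q\|P)\le\log\frac{\sup p}{\mathbb E_Pp}\le C(1+x^2).$$

Apply Eq. 10 with $f=\tau(y-x/t)^2/4$ and use $|x/t-x|\le2(1-t)|x|$.

For $t\le1/2$, take instead $P\propto pe^{-\tau y^2/2}$, which is sub-Gaussian uniformly in $t$. Then ${\rm KL}(Q\|P)\le\theta(\mathbb E_QY-\mathbb E_PY)$. Eq. 10 with $f=cy^2$ gives $c\langle Y^2\rangle\le|\theta|(\langle Y^2\rangle^{1/2}+C)+C$. This proves Eq. 11.

Writing posterior covariances with two independent copies of $Y$ shows that

$$\partial_\theta u=(1-\bar\kappa)\,{\rm Var}(Y),\qquad \bar\kappa:=\frac{{\rm Cov}(V'(Y),Y)}{{\rm Var}(Y)}\in[\inf V'',\sup V''].\tag{12}$$

In particular, $|\partial_xu|\le C\,\partial_x\langle Y\rangle\le C(1+x^2)$. Together with Eq. 11, this gives

$$|u-b(x)|\le C\sqrt{1-t}\,(1+|x|),\qquad|\zeta|\le\frac{C(1+|x|)}{\sqrt{1-t}},\qquad|\Psi|\le\frac{C(1+x^2)}{\sqrt{1-t}}.\tag{13}$$

Thus $u$ is locally Lipschitz in $x$ with linear growth, and Eq. 2 has a unique strong solution. Girsanov's formula holds for drifts of linear growth (Karatzas & Shreve, 1991, Cor. 3.5.16).

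### A.2 Proof of Theorem 3.1

Put

$$I_f(x,t):=\int f(y)\frac{p(y)}{\mathcal N(y;0,1)}\,\mathcal N(y;x,1-t)\,dy.$$

Both $I_1$ and $I_b$ solve the backward heat equation. Since $u=I_b/I_1$ and $u^{\rm rec}=\partial_x\log I_1$, we have $\partial_tu+u^{\rm rec}\partial_xu+\frac12\partial_x^2u=0$. Equivalently,

$$\partial_tu+u\,\partial_xu+\tfrac12\partial_x^2u=-\zeta\,\partial_xu.$$

Set $U(x,t)=\int_0^xu(x',t)\,dx'$. Integration in $x$ gives

$$\partial_tU+\tfrac12\partial_x^2U+\tfrac12u^2=-\Psi+\tfrac12(\partial_xu+u^2)(0,t).$$

The last term is bounded and depends only on $t$. Apply Itô's formula on $[0,t]$ and let $t\uparrow1$, using Eq. 13. The density of the controlled path law with respect to Wiener measure is

$$\exp\left(\int_0^1u\,dX_t-\frac12\int_0^1u^2dt\right)={\rm const}\cdot\exp\left(\frac{X_1^2}2-V(X_1)+\int_0^1\Psi(X_t,t)\,dt\right).\tag{14}$$

Under Wiener measure, $X_t=tX_1+\beta_t$ with $\beta$ independent of $X_1\sim\mathcal N(0,1)$. Conditioning on $X_1$ proves Eq. 4. ∎

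### A.3 Proof of Corollary 3.2

For ordered $p$, define the measure $J(dz):=p_\star(z)\,|dh|(z)$. Stieltjes integration by parts in Eq. 3 gives

$$\zeta(x,t)=\pm\frac1{\bar p_t(x)}\int n_t(x|z)\,J(dz),\qquad J(\mathbb R)=\pm\int V'p,\tag{15}$$

with the plus sign when $h$ is nondecreasing. The boundary terms vanish because $p\in\mathcal G$. By Eq. 12, $\partial_xu\le0$ when $V''\ge1$, and $\partial_xu\ge0$ when $V''\le1$. Since the posterior has full support, $\zeta\,\partial_xu$ vanishes nowhere unless $p=p_\star$ or $V''\equiv1$.

For each bridge path, the exponent in Eq. 4 is therefore a $C^1$ function of $y$ with the asserted monotonicity. The right side $h_+$ of Eq. 4 is finite almost everywhere, hence everywhere by monotonicity. It is continuous by dominated convergence.

It remains to check that $Tp\in\mathcal G$. Jensen's inequality and Eq. 13 give the lower bound. For the upper bound, suppose that $h_+$ is nondecreasing; the other case is symmetric. For $y\le0$ we have $Tp(y)\le h_+(0)p_\star(y)$. For $y\ge0$, linear growth of $V'$ gives

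$$Tp(y)\le\frac{p_\star(y)}{\int_y^\infty p_\star}\,\mathbb P(X_1>y)\le C(1+y)\,\mathbb P(X_1>y).$$

By Grönwall's inequality, $|X_1|\le C(1+\sup_t|B_t|)$, so this tail is sub-Gaussian. ∎

### A.4 Two Identities for Ordered Laws

In the setting of Cor. 3.2, let $J_+$ be the measure associated with $Tp$. Differentiate inside Eq. 4 path by path, apply Tonelli's theorem, and use Eqs. 14 and 15. For measurable $\chi\ge0$ this gives

$$\int\chi\,dJ_+=\int\mathcal A_p\chi\,dJ,\qquad \mathcal A_p\chi(z):=\mathbb E\left[\chi(X_1)\int_0^1t\,|\partial_xu(X_t,t)|\,\frac{n_t(X_t|z)}{\bar p_t(X_t)}\,dt\right],\tag{16}$$

where $X$ solves Eq. 2.

An ordered law with mean $m$ is stochastically comparable to $p_\star$. Tonelli's theorem applied to $m-\mu=\int(y-\mu)(h(y)-h(\mu))p_\star(y)\,dy$ then gives

$$W_1(p,p_\star)=|m-\mu|=\int S\,dJ.\tag{17}$$

The function $S$ is continuous and strictly positive.

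## B INSTABILITY FOR STRONGLY LOG-CONCAVE TARGETS

Thm. 3.3(a) follows from Cor. 3.2 and Eq. 17.

### B.1 Proof of Theorem 3.3(b)

It suffices to treat one update. By reflection, assume that $h$ is nondecreasing. Fix $t\in(0,1)$ and use $\theta$ as the spatial variable.

Since $\zeta_\star=0$, we have $\zeta=\langle V'+\tau Y\rangle-\langle V'+\tau Y\rangle_\star$. The posterior of $p$ stochastically dominates that of $p_\star$. Hence

$$(\kappa+\tau)\Delta\le\zeta\le(K+\tau)\Delta,\qquad\Delta:=\langle Y\rangle-\langle Y\rangle_\star=\partial_\theta\log\langle h\rangle_\star\ge0.$$

As $\theta\to\pm\infty$, we have $\langle h\rangle_\star\to h(\pm\infty)$. Therefore $\int\Delta\,d\theta=\Omega(p)$, and

$$(\kappa+\tau)\,\Omega(p)\le\int\zeta\,d\theta\le(K+\tau)\,\Omega(p).\tag{18}$$

Next, $1+\partial_\theta\zeta=(\bar\kappa+\tau){\rm Var}(Y)>0$. By Eq. 12,

$$\frac{\kappa-1}{\kappa+\tau}(1+\partial_\theta\zeta)\le|\partial_\theta u|\le\frac{K-1}{K+\tau}(1+\partial_\theta\zeta).\tag{19}$$

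The nonnegative integrable function $\zeta$ tends to zero along some sequences $\theta\to\pm\infty$. Integrating between these sequences gives $\int\zeta(1+\partial_\theta\zeta)\,d\theta=\int\zeta\,d\theta$. The oscillation of $\Psi(\cdot,t)$ equals $\int\zeta|\partial_\theta u|\,d\theta$. By Eqs. 18 and 19, it lies between $(\kappa-1)\Omega(p)$ and $(K-1)\Omega(p)$.

In particular, $\Psi$ is bounded and nonincreasing in $x$. Letting $y\to\pm\infty$ in Eq. 4 gives

$$\Omega(Tp)=\int_0^1\big[\Psi(-\infty,t)-\Psi(+\infty,t)\big]\,dt.$$

Eq. 5 follows by induction. ∎

### B.2 Proof of Theorem 3.3(c)

**Step 1: an expanding test function at the target.** For $p=p_\star$, the controlled process is the reciprocal process. Denote its law by $\mathbb P_\star$. Then $\mathcal A_{p_\star}\chi(z)=\int\Lambda(z,y)\chi(y)p_\star(y)\,dy$, with the symmetric kernel

$$\Lambda(z,y)=\int_0^1\!\!\int t\,|\partial_xu_\star(x,t)|\,\frac{n_t(x|z)\,n_t(x|y)}{\bar p_{\star,t}(x)}\,dx\,dt.$$

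Since $u_\star=u_\star^{\rm rec}$,

$$|\partial_xu_\star|=\frac1{1-t}-\frac{{\rm Var}_\star(X_1|X_t=x)}{(1-t)^2}.$$

Comparison with the best affine predictor gives $\mathbb E_\star{\rm Var}_\star(X_1|X_t)\le\sigma_\star^2(1-t)/(1-t+t\sigma_\star^2)$. Consequently,

$$\iint\Lambda(z,y)p_\star(z)p_\star(y)\,dz\,dy=\int_0^1t\,\mathbb E_\star|\partial_xu_\star(X_t,t)|\,dt\ge\rho(\sigma_\star^2)>\lambda.$$

Restrict $x,y,z$ to $[-R,R]$ and $t$ to $[1/R,1-1/R]$. Choose $R$ so large that the restricted integral still exceeds $\lambda$. The restricted kernel is continuous, symmetric and strictly positive. It defines a compact self-adjoint operator on $L^2([-R,R],p_\star)$.

Testing with the constant function shows that its largest eigenvalue $\lambda'$ exceeds $\lambda$. Replacing a maximizer of the Rayleigh quotient by its absolute value gives a nonnegative eigenfunction $\chi$. The eigenvalue equation makes $\chi$ continuous and strictly positive on $[-R,R]$. Extending it by zero, we obtain

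$$\mathcal A_{p_\star}\chi\ge\lambda'\chi.\tag{20}$$

**Step 2: expansion persists near the target.** We claim that there is $\delta>0$ such that $\mathcal A_p\chi\ge\lambda\chi$ for every ordered $p$ with $|m-\mu|\le\delta$.

Otherwise there are ordered laws $p^n$ with means tending to $\mu$, and points $z_n\to z$ in $[-R,R]$, such that $\mathcal A_{p^n}\chi(z_n)<\lambda\chi(z_n)$. By Eq. 17, $p^n\to p_\star$ in $W_1$, and the oscillation of $h^n$ on every compact interval tends to zero. Hence $h^n\to1$ pointwise. First absolute moments converge as well, so Scheffé's lemma gives

$$\int(1+|y|)\,|h^n-1|\,p_\star\to0.\tag{21}$$

Under $\mathbb P_\star$,

$$u^n(X_t,t)=\frac{\mathbb E_\star[(h^nb)(X_1)\mid\mathcal F_t]}{\mathbb E_\star[h^n(X_1)\mid\mathcal F_t]}.$$

Eq. 21 and Doob's maximal inequality imply that $\sup_t|u^n-u_\star|(X_t,t)\to0$ in probability. The Girsanov density of the $n$th controlled law with respect to $\mathbb P_\star$ therefore tends to one in probability, and almost surely along a subsequence. Also, $\partial_xu^n\to\partial_xu_\star$ and $\bar p^n_t\to\bar p_{\star,t}$ pointwise for $0<t<1$.

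Write the expectation in Eq. 16 under $\mathbb P_\star$. Fatou's lemma along this subsequence gives $\mathcal A_{p_\star}\chi(z)\le\lambda\chi(z)$, contradicting Eq. 20.

**Step 3: iteration.** Suppose that $|m_j-\mu|\le\delta$ for all $j<k$. Eqs. 16 and 17 give

$$|m_k-\mu|\ge c'\int\chi\,dJ_k\ge c'\lambda^k\int\chi\,dJ_0\ge c\,\lambda^k|h_0(R)-h_0(-R)|.$$

This is Eq. 6. If $|m_j-\mu|\le\delta$ held for all $j\ge j_0\ge1$, we could restart at $p_{j_0}$, whose ratio is strictly monotone. Eq. 6 would then make the error unbounded, a contradiction.

Finally, let $X,X'$ be independent solutions of Eq. 2. Since $u$ is nonincreasing in $x$, Itô's formula gives $\mathbb E(X_1-X_1')^2\le2$. Thus $p_k$ has variance at most one for $k\ge1$. Weak convergence to $p_\star$ would therefore force $m_k\to\mu$, which we have excluded. ∎

### B.3 Proof of Proposition 3.4

Put $a=\sigma^{-2}-1$ and $c_t=a(1-t)$. The posterior of $p_\star$ is Gaussian with covariance $s_t^2I_d$, where $s_t^2=(1-t)/(1+c_t)$. Set $F=\log\langle h\rangle_\star$ and $\Delta=\langle Y\rangle-\langle Y\rangle_\star=(1-t)\nabla_xF$.

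The relative entropy of the posterior of $p$ with respect to that of $p_\star$ is $\langle\log h\rangle-F$. By Eq. 10 with linear $f$, it is at least $|\Delta|^2/(2s_t^2)$. Hence

$$\operatorname{ess\,inf}\log h\le F+\frac{|\Delta|^2}{2s_t^2}\le\operatorname{ess\,sup}\log h.\tag{22}$$

The drift difference $u-u_\star=-a\Delta=-c_t\nabla F$ is therefore bounded. Under $\mathbb P_\star$, the process $e^{F(X_t,t)}$ is a martingale started at one, so $dF=\nabla F\cdot dB-\frac12|\nabla F|^2dt$. The density $L$ of the updated path law with respect to $\mathbb P_\star$ satisfies

$$\log L=-\int_0^1c_t\,dF-\frac12\int_0^1c_t(1+c_t)|\nabla F|^2dt=-a\int_0^1\left(F+\frac{|\Delta|^2}{2s_t^2}\right)dt.$$

The last step integrates by parts, using $F(0,0)=0$, $c_1=0$ and boundedness of $F$. By Eq. 22, $\log L$ lies in a deterministic interval of length $|a|\Omega(p)$. So does $\log(Tp/p_\star)(X_1)=\log\mathbb E_\star[L|X_1]$, which proves the bound.

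If $\sigma^2>1/2$, then $|a|<1$ and $\Omega(p_k)\to0$. If $\sigma^2\le1/2$, take $\log h_0$ to be a bounded, continuous, strictly increasing function of one coordinate. The iteration factorizes, and Eq. 5 gives $\Omega(p_k)=a^k\Omega(p_0)\ge\Omega(p_0)$. ∎

## C MODE DISCOVERY AND WEIGHT EQUILIBRATION

Throughout this appendix $V''\le1$, so $u$ is nondecreasing in $x$. By reflection we assume that $h_0$ is nondecreasing. By Cor. 3.2, so is every $h_k$.

### C.1 Proof of Theorem 3.5

For a monotone Lipschitz function $g$, let $g_t(x)=\mathbb E[g(X_1)|X_t=x]$ under Eq. 2. Synchronous coupling shows that $g_t$ is monotone in the same direction. By interior parabolic regularity, it solves the backward equation classically for $t<1$. Linear growth of $u$ gives $|g_t(x)-g(x)|\le C\sqrt{1-t}\,(1+|x|)$.

Along the reciprocal process, whose drift is $u+\zeta$, Itô's formula shows that $g_t$ has drift $\zeta g_t'$. Localize and take expectations. The terminal values converge by dominated convergence. The drift integrals converge by monotone convergence, since $\zeta g_t'$ has one sign. With Eq. 15, we obtain

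$$\int g\,(p-Tp)=\int\mathcal Dg\,dJ,\qquad\mathcal Dg(z):=\int_0^1\!\!\int n_t(x|z)\,g_t'(x)\,dx\,dt.\tag{23}$$

Taking $g$ nondecreasing shows that $Tp$ is stochastically smaller than $p$.

For $g(y)=y$ we have $g_t'\ge1$, because a nondecreasing drift cannot reduce the distance between synchronously coupled solutions. Eqs. 23 and 17 now give

$$m_k-m_{k+1}\ge J_k(\mathbb R)\ge\frac{m_k-\mu}{\sup S}.$$

Another use of Eq. 17 proves the theorem. ∎

### C.2 The Upper Bound on the Adaptation Time

Consider Eq. 7, with $w<\varpi$ after reflection. Let $\phi(y):=\varpi\,\mathcal N(y;-\nu,\sigma^2)/p_\star(y)$, a decreasing logistic function. From now on, set

$$g(y):=\sigma^2V'(y)=y-\nu+2\nu\phi(y).$$

Then $V''\le\sigma^{-2}\le1$ and

$$b(y)=(1-\sigma^{-2})y+\sigma^{-2}\nu(1-2\phi(y)).$$

The ratio $h_0=\frac w\varpi\phi+\frac{1-w}{1-\varpi}(1-\phi)$ is increasing and bounded by $H:=1/(1-\varpi)$.

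Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Direct integration gives

$$S(y)p_\star(y)=\sigma^2p_\star(y)+2\nu\varpi(1-\varpi)\int_{y-\nu}^{y+\nu}\varphi.$$

The integral is at most $2\nu\varphi((|y|-\nu)_+)$, while $p_\star(y)\ge\varpi(1-\varpi)\varphi(|y|-\nu)$. Hence $\sup S\le\sigma^2+4\nu^2e^{1/(2\varepsilon^2)}$. Since $W_1(p_0,p_\star)\le2\nu$, Thm. 3.5 proves Eq. 9.

### C.3 Contraction Within the Modes

Monotonicity of $h_k$ and the stochastic ordering of the iterates give

$$h_k(y)\int_y^\infty p_\star\le\int_y^\infty p_k\le\int_y^\infty p_0\le H\int_y^\infty p_\star.$$

Thus $h_k\le H$ for every $k$.

Fix $0<\eta\le1/(4\sigma^2)$ and let $I:=\{z:2\eta\nu\le|z|\le2\nu\}$. Below, $\nu$ is sufficiently large. All constants, including the lower threshold on $\nu$, depend only on $\sigma,\varpi,w,\eta$. In particular, they do not depend on $k$.

**Lemma C.1.** *If $p=p_k$ satisfies $\int\phi\,p\ge\nu^{-3}$, then $\mathcal Dg\ge1/2$ on $I$.*

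*Proof.* Put $t_0=\nu^{-3/2}$, $\psi=1-t+t\sigma^2\in[1,\sigma^2]$ and $r=t\sigma^2/\psi$. Completing the square, as in Anonymous (2026, Prop. 3.7), shows that the posterior of $p_\star$ is a mixture of two Gaussians. They have variance $\sigma^2(1-r)$ and means $\sigma^2x/\psi\mp(1-r)\nu$. The odds of the right component against the left are $\frac{1-\varpi}{\varpi}e^{2\nu x/\psi}$.

**Step 1: a uniform bound on the drift.** Since $1\le h(2\nu)+H\int_{2\nu}^\infty p_\star$, we have $h\ge1/2$ on $[2\nu,\infty)$. Therefore

$$\langle Y\rangle_\star\le\langle Y\rangle\le\langle Y\mid Y\ge2\nu\rangle\le2H\langle Y\mid Y\ge2\nu\rangle_\star.$$

Both outer terms are $O(\nu+|x|)$. The formula for $b$ then gives

$$|u(x,t)|\le C(\nu+|x|).\tag{24}$$

**Step 2: the drift points away from the barrier.** We show that

$$\pm u(\pm\eta\nu t/2,\,t)\ge\eta\nu\qquad(t_0\le t<1).\tag{25}$$

Let $y_1=-\nu+3\sigma\sqrt{\log\nu}$. The hypothesis gives $\nu^{-3}\le h(y_1)+H\nu^{-9/2}$, so $h(y_1)\ge\nu^{-3}/2$.

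At $x=-\eta\nu t/2$, the left posterior component has weight at least $1-Ce^{-c\sqrt\nu}$. Its mean is $-\nu+r(1-\eta/2)\nu\in[-\nu,-\eta\nu/2]$. If $r\ge1/2$, it gives mass at least $1/2$ to $[y_1,\infty)$. If $r<1/2$, that mass is at least $\mathbb P(\xi\ge3\sqrt{2\log\nu})\ge\nu^{-10}$, where $\xi$ is standard normal. Thus $\langle h\rangle_\star\ge\nu^{-14}$.

Because $\langle h\rangle_\star$ is nondecreasing in $x$, this bound also holds at $x=\eta\nu t/2$. At both points,

$$\langle f\rangle\le H\nu^{14}\langle f\rangle_\star\qquad\text{for all }f\ge0.$$

On $\{\pm y\ge\eta\nu/4\}$ we have $\pm b\ge\nu/(2\sigma^2)$. At $x=\pm\eta\nu t/2$, the complement of this set has probability at most $Ce^{-c\sqrt\nu}$ under the posterior of $p_\star$, and $\langle b^2\rangle_\star\le C\nu^2$. The Cauchy–Schwarz inequality gives $\pm u\ge\nu/(2\sigma^2)-o(1)$. This proves Eq. 25.

**Step 3: times $t\ge t_0$.** Start Eq. 2 from $\eta\nu t$ at time $t$. By Eq. 25 and monotonicity of $u$, until $X_s$ reaches the line $\eta\nu s/2$ we have

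$$X_s-\frac{\eta\nu s}2\ge\frac{\eta\nu t}2+\frac{\eta\nu(s-t)}2+B_s-B_t.$$

The right side ever reaches zero with probability at most $e^{-\eta^2\nu^2t/2}$. Otherwise $X_1\ge\eta\nu/2$, where $\phi\le Ce^{-\eta\nu^2/\sigma^2}$. The same argument applies on the left. With $\phi_t(x)=\mathbb E[\phi(X_1)|X_t=x]$, we get

$$\phi_t(\eta\nu t)+1-\phi_t(-\eta\nu t)\le Ce^{-c\sqrt\nu}.$$

This bounds the mass of $|\phi_t'|\,dx$ outside $[-\eta\nu t,\eta\nu t]$. Its total mass is at most one. Inside that interval, for $z\in I$, we have $n_t(x|z)\le e^{-\eta^2\nu^2t/2}/\sqrt{t(1-t)}$. Hence

$$\int n_t(x|z)\,|\phi_t'(x)|\,dx\le\frac{Ce^{-c\sqrt\nu}}{\sqrt{t(1-t)}}.$$

By Appendix C.1, $g_t'\ge1-2\nu|\phi_t'|$. The times $t\ge t_0$ therefore contribute at least $1-t_0-C\nu e^{-c\sqrt\nu}$ to $\mathcal Dg(z)$.

**Step 4: times $t\le t_0$.** Under $p_\star$, the variable $g(Y)$ is the conditional expectation, given $Y$, of the displacement of $Y$ from its component center. That displacement has law $\mathcal N(0,\sigma^2)$. Two uses of Jensen's inequality and the bound $Tp\le Hp_\star$ give

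$$\mathbb E\,e^{g_t(X_t)^2/(4\sigma^2)}\le\mathbb E\,e^{g(X_1)^2/(4\sigma^2)}\le\sqrt2\,H.$$

Let $Z_s=sz+\beta_s$ with $z\in I$. Girsanov's theorem, data processing and Eq. 24 give

$${\rm KL}\big(n_t(\cdot|z)\,\|\,{\rm Law}(X_t)\big)\le\frac12\int_0^t\mathbb E\left|\frac{z-Z_s}{1-s}-u(Z_s,s)\right|^2ds\le Ct\nu^2.$$

By Eq. 10, $\mathbb E\,g_t(Z_t)^2\le C(1+t\nu^2)$. Gaussian integration by parts now yields

$$|\mathbb E\,g_t'(Z_t)|\le\left(\frac{\mathbb E\,g_t(Z_t)^2}{t(1-t)}\right)^{1/2}\le C(t^{-1/2}+\nu).$$

The times $t\le t_0$ thus contribute $O(\sqrt{t_0}+\nu t_0)=O(\nu^{-1/2})$. Together with Step 3, this proves the lemma. ∎

### C.4 The Lower Bound on the Adaptation Time

Set $M_k:=J_k(\mathbb R)$ and $d_k:=\int\phi\,p_k-w$. By Eq. 15 and $m_k\le m_0=\nu(1-2w)$,

$$\sigma^2M_k=\int g\,p_k=m_k-m_0+2\nu d_k\le2\nu d_k.\tag{26}$$

Since $\int|\phi_t'|\le1$, we have $|\mathcal D\phi|\le\int_0^1(2\pi t(1-t))^{-1/2}dt<3/2$. Eq. 23 and the definition of $g$ therefore give

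$$0\le d_{k+1}-d_k\le\tfrac32M_k,\qquad\mathcal Dg\ge-3\nu.\tag{27}$$

Moreover,

$$J_k(I^c)\le H\sup_{I^c}p_\star\le Hq,\qquad q:=e^{-(1-2\eta)^2/(2\varepsilon^2)}.$$

If $d_k\ge\nu^{-3}$, Lemma C.1 applies. Applying Eq. 23 to the two monotone parts of $g$ gives

$$\sigma^2(M_k-M_{k+1})=\int\mathcal Dg\,dJ_k\ge\tfrac12M_k-4\nu Hq.\tag{28}$$

We also have

$$|P_k-w-d_k|\le H\int|\phi-\mathbf 1_{\{y<0\}}|\,p_\star=H\,\mathbb P(\xi>1/\varepsilon).\tag{29}$$

Since $|P_0-w|\le\mathbb P(\xi>1/\varepsilon)$, it follows that $d_0<\nu^{-3}$.

Let $k_0$ be the first index with $d_{k_0}\ge\nu^{-3}$. Before that index, Eq. 8 follows from Eq. 29. At that index, Eqs. 26 and 27 give

$$d_{k_0}\le(1+3\nu)\nu^{-3}\le4\nu^{-2},\qquad M_{k_0}\le8/\nu.$$

Because $d_k$ is nondecreasing, Eq. 28 holds for every $k\ge k_0$. Summing it gives $\sum_{j=k_0}^{k-1}M_j\le2\sigma^2M_{k_0}+8\nu Hqk$. By Eq. 27,

$$d_k\le C/\nu+C\nu qk.$$

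Choose $\eta$ with $(1-2\eta)^2>1-\gamma$ and apply Eq. 29. This proves Eq. 8 and completes the proof of Thm. 3.6. ∎

### C.5 Proof of Corollary 3.7

At $k=k_\varepsilon$ we have $|P_k-w|\ge|w-\varpi|/2$. For each $\gamma\in(0,1)$ and all small $\varepsilon$, Eq. 8 therefore gives $k_\varepsilon\ge c\,e^{(1-\gamma)/(2\varepsilon^2)}$.

Conversely, $W_1$ is the $L^1$ distance between distribution functions. Since $p_\star\le1$,

$$\left|P_k-\int_{-\infty}^0p_\star\right|\le\sqrt{2W_1(p_k,p_\star)}.$$

The integral on the left tends to $\varpi$ as $\varepsilon\downarrow0$. Eq. 9 then gives $k_\varepsilon\le C\nu^2(\log\nu)\,e^{1/(2\varepsilon^2)}$. Taking logarithms and letting $\gamma\downarrow0$ proves $\varepsilon^2\log k_\varepsilon\to1/2$. ∎
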